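# The Exact Bayes Regret of Online A-Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online A-optimal design, in which $T$ observations of a linear model in $\mathbb R^d$ are allocated sequentially among $K$ covariates with unknown variances. Fontaine, Perrault, Valko and Perchet obtained a regret $O(\log^2T/T^2)$ for $K=d$. For $K>d$ they gave an upper bound $O(T^{-5/4}\log T)$ and a worst-case lower bound of order $T^{-3/2}$. We determine how far these results can be improved on average over the variances. For Gaussian noise, any covariates and any continuous, compactly supported prior density $\pi$ on the log-variances, the optimal Bayes regret is $(\mathcal C(\pi)+o(1))\log^2T/T^2$. The constant is an explicit integral over the walls where the support of the optimal design changes. A wall where one covariate replaces another has the weight found by Lai for multi-armed bandits. A wall where a covariate enters gradually has exactly two thirds of that weight. One algorithm attains the bound for all such priors, and the same constant governs the mean squared error of estimators that do not know the variances.

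## 1 Introduction and related work

An experimenter who fits a linear model must decide where to take measurements. When the noise levels are known, the theory of optimal design gives the best allocation (Pukelsheim, 2006). When they are unknown, they must be learned from the same budget. With more candidate experiments than parameters, this includes learning which experiments to abandon, and the only way to learn that an experiment is too noisy is to run it.

Fontaine et al. (2021) formalized this problem as online A-optimal design. They proved a regret bound $O(\log^2T/T^2)$ when the covariates form a basis, and $O(T^{-5/4}\log T)$ when $K>d$, and asked whether the latter can be improved. Their lower bound $T^{-3/2}$ uses two identical covariates whose variances differ by about $T^{-1/2}$. It leaves open what redundant covariates cost when the variances are not tuned to the horizon.

The case of a basis is close to the active estimation of several means (Antos et al., 2010; Carpentier et al., 2011). There Aznag et al. (2025) obtain the rate $\log T/T^2$, and Aznag et al. (2026) study lower bounds. Every arm is then indispensable. Weltz et al. (2023) and Zhao et al. (2026) allow redundant heteroscedastic covariates, but aim at identifying good arms. For general losses of the sampling proportions, Berthet and Perchet (2017) prove fast rates when the optimum is interior or is a vertex with a gradient gap. Their constants diverge where the optimal support changes.

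The closest result to ours is that of Lai (1987), who found the exact Bayes regret of multi-armed bandits, a constant times $\log^2T$. See also Kaufmann (2018), and Atsidakou et al. (2023) for finite-time bounds. Our lower bound follows Lai's method of integrating a change of measure over small gaps. Our confidence widths modify his, and the way we bound failures of optimism goes back to Audibert and Bubeck (2009). Related boundaries appear in Bayes sequential testing (Lai, 1988). In a bandit problem the loss is linear in the proportions, so the optimal allocation can only change by jumping. In a design problem it can also change continuously.

In this paper we prove a lower bound on the Bayes regret for every family of covariates, and we match it, constant included, without using the prior. On average, the rate $\log^2T/T^2$ therefore extends to all $K>d$, where in general it cannot be improved. To our knowledge neither this rate nor its constant was known.

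## 2 Setting and description of the problem

### 2.1 The model and the Bayes regret

Let $X_1,\dots,X_K$ be unit vectors spanning $\mathbb R^d$, and let $H_k=X_kX_k^\top$. The $i$-th query of $X_k$ returns
$$X_k^\top\beta^\star+\sigma_k\eta_k^{(i)}.$$
The $\eta_k^{(i)}$ are independent. For each $k$ they follow a fixed sub-Gaussian law with mean $0$ and variance $1$. We write $s_k=\sigma_k^2=e^{\theta_k}$.

For $p$ in the simplex $\Delta^K$, set
$$\Omega(p)=\sum_k\frac{p_k}{s_k}H_k,\qquad L(p)=\operatorname{Tr}\Omega(p)^{-1},\qquad L^\star=\min_pL(p),$$
with $L(p)=\infty$ if $\Omega(p)$ is singular. A policy knows $T$ and samples covariate $k$ a random number $T_k$ of times. With $p_T=(T_k/T)_k$, its regret and its Bayes regret are
$$R_\theta(T)=\frac1T\,\mathbb E_\theta[L(p_T)-L^\star],\qquad R_\pi(T)=\int R_\theta(T)\,\pi(\theta)\,d\theta .$$
Throughout, $\pi$ is a continuous, compactly supported probability density on $\mathbb R^K$. It need not be a product.

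### 2.2 Walls of the design problem

For $q\in\mathbb R_+^K$, let $M(q)=\sum_kq_kH_k$, and consider minimizing $\operatorname{Tr}M(q)^{-1}+\langle s,q\rangle$. At $q_k=\lambda p_k/s_k$ the objective equals $L(p)/\lambda+\lambda$. Its *minimizers* are therefore the vectors $q_k=Vp_k/s_k$, where $V=\sqrt{L^\star}$ and $p$ is an optimal design.

By strict convexity, all minimizers give the same matrix $M$, and $V=\operatorname{Tr}M^{-1}=\langle s,q\rangle$. They are characterized by the KKT conditions
$$r_k:=s_k-X_k^\top M(q)^{-2}X_k\ge0,\qquad q_kr_k=0. \tag{1}$$
These are the ellipsoid conditions discussed by Fontaine et al. (2021). We call $A(\theta)=\{k:r_k=0\}$ the *contact set*. A set $I$ is *free* if the matrices $(H_j)_{j\in I}$ are linearly independent.

Call $k$ *redundant* if the other covariates span $\mathbb R^d$. In that case let $M_{-k}$ be the optimal matrix of the problem without $k$, and set
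$$\tau_k(\theta_{-k})=\log\big(X_k^\top M_{-k}^{-2}X_k\big),\qquad \delta_k(\theta)=\theta_k-\tau_k(\theta_{-k}).$$
The *wall* of $k$ is $W_k=\{\delta_k=0\}$. If $k$ is not redundant we put $\delta_k=-\infty$. Let $J(\theta)=\{k:\delta_k<0\}$.

**Proposition 1.**

1. *Every minimizer has $q_k>0$ if and only if $\delta_k<0$. If $\delta_k\ge0$, then $M=M_{-k}$ and $r_k/s_k=1-e^{-\delta_k}$.*
2. *The minimizers form a polytope whose vertices have free supports. Off the walls, $A=J$ is free and the minimizer is unique.*
3. *If $\Omega(p)$ is invertible and $E=V\Omega(p)-M$, then*
$$L(p)-L^\star=L^\star\sum_kp_k\frac{r_k}{s_k}+V\operatorname{Tr}\big(M^{-1}E(M+E)^{-1}EM^{-1}\big). \tag{2}$$

Whatever the covariates, almost every wall point is of one of two kinds.

**Proposition 2.** *Let $k$ be redundant. For almost every $\theta_{-k}$, the corresponding point of $W_k$ is one of the following.*

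- *An **entry point**: $A=J\cup\{k\}$ is free.*
- *A **swap point**: $A=J\cup\{k,m\}$, the sets $J\cup\{k\}$ and $J\cup\{m\}$ are free and are supports of minimizers, and $\sum_{j\in A}\alpha_jH_j=0$ for some $\alpha$ with $\alpha_k=1$ and $\alpha_m<0$.*

We call these points *typical*. Both propositions are proved in Appendix A.

## 3 A lower bound for every family of covariates

Let $b(\theta)=3$ if $A(\theta)$ is free, and $b(\theta)=2$ otherwise. Thus $b=3$ at entry points and $b=2$ at swap points. Define
$$\boxed{\ \mathcal C(\pi)=\sum_{k\text{ redundant}}\int_{\mathbb R^{K-1}}\left.\frac{2}{b(\theta)}\,L^\star(\theta)\,\pi(\theta)\right|_{\theta_k=\tau_k(\theta_{-k})}d\theta_{-k}.\ }$$
Walls exist if and only if $K>d$, and $\mathcal C(\pi)>0$ if and only if $\pi$ is positive somewhere on a wall.

**Theorem 1.** *With Gaussian noise, every sequence of policies, even one that knows $\pi$ and $\beta^\star$, satisfies*
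$$\liminf_{T\to\infty}\frac{T^2R_\pi(T)}{\log^2T}\ge\mathcal C(\pi).$$

The proof is in Appendix B. Informally, the constant arises as follows, with losses measured on the scale $T^2R$.

Suppose that $\delta_k=x$ is small and positive. Each sample of $k$ costs about $L^\star x$, so testing the sign of $\delta_k$ costs at least order $1/x$. If in fact $\delta_k$ is of order $-x$, abandoning $k$ is a mistake. At a swap the optimal weight of $k$ is of order one, and the mistake costs $Tx$. At an entry the weight is of order $x$, and the mistake costs only $Tx^2$.

The test must therefore have error probability about $1/(Tx^b)$, which takes $4x^{-2}\log(Tx^b)$ samples. Integrating their cost gives
$$\int_{T^{-1/b}}^1\frac{4\log(Tx^b)}{x}\,dx=\frac2b\log^2T. \tag{3}$$

## 4 An algorithm attaining the bound

### 4.1 Description of the algorithm

We take pre-sampling and optimistic plug-in designs from Fontaine et al. (2021), and we track cumulative proportions as Garivier and Kaufmann (2016) do. The new step is a rank test that selects the shape of the confidence width.

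The algorithm is given a number $v>0$ with $\operatorname{Var}(\eta_k^2)\le v$ for all $k$. Let $\hat\theta_{k,n}$ be the logarithm of the empirical variance of the first $n$ responses of $k$, normalized by $n$. If an empirical variance vanishes, the algorithm continues arbitrarily. For large $T$ put
$$\ell=\log T,\qquad \epsilon=1/\log\ell,\qquad n_0=\lceil\ell^{3/2}\rceil,\qquad n_1=\lceil T/\sqrt\ell\,\rceil .$$

**Algorithm 1.**

1. Sample every covariate $n_0$ times, and let $\hat\theta=(\hat\theta_{k,n_0})_k$. Set
$$\hat A=\{k:\delta_k(\hat\theta)\le\ell^{-1/5}\},\qquad \hat J=\{k:\delta_k(\hat\theta)\le-\ell^{-1/5}\}.$$
2. Let $\hat b=3$ if $\hat A$ is free, and $\hat b=2$ otherwise. Define
$$w(n)=(1+\epsilon)\sqrt{\frac{2v}{n}\log_+\frac{T}{n^{\hat b/2}}}.$$
3. Bring each covariate of $\hat J$ to $n_1$ samples, and set $P_0=0$.
4. For $t=1,\dots,T-Kn_0$, with current counts $N_{t,k}$:
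   - set $\tilde\theta_{t,k}=\hat\theta_{k,N_{t,k}}-w(N_{t,k})$;
   - compute an optimal design $\tilde p_t$ for $\tilde\theta_t$ with free support, breaking ties by a fixed order on supports;
   - set $P_t=P_{t-1}+\tilde p_t$, and bring each count below $n_0+\lfloor P_{t,k}\rfloor$ up to that value.
5. Spend any remaining samples on $X_1$.

The algorithm stops whenever its budget is exhausted.

### 4.2 Analysis of the regret

**Theorem 2.** *For every prior $\pi$ as in Section 2.1, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{T^2R_\pi(T)}{\log^2T}\le\frac v2\,\mathcal C(\pi).$$

The proof, in Appendix C, fixes the standardized noise and integrates over the variances. A bound valid everywhere controls the places where walls meet, and a sharper bound near typical points gives the constant. Gaussian noise has $v=2$, which yields our main conclusion.

**Corollary 1.** *With Gaussian noise,*
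$$\inf_{\text{policies}}R_\pi(T)=\big(\mathcal C(\pi)+o(1)\big)\frac{\log^2T}{T^2}.$$

By Markov's inequality, the variances on which Algorithm 1 has regret at least $T^{-3/2}$ have prior mass $O(\log^2T/\sqrt T)$.

## 5 Discussion and extension to the estimation error

### 5.1 Estimation with unknown weights

The loss $L(p)/T$ is the risk of weighted least squares with a fixed design and the true weights. For $K>d$ this estimator depends on the unknown variances. Our result also holds for estimators computed from the data alone. Draw $\theta\sim\pi$ and $\beta^\star\sim\mathcal N(0,I_d)$ independently, and let
$$\bar R_\pi(T)=\mathbb E\big[\|\hat\beta-\beta^\star\|^2-L^\star/T\big].$$

**Theorem 3.** *With Gaussian noise, the infimum of $\bar R_\pi(T)$ over policies and estimators is $(\mathcal C(\pi)+o(1))\log^2T/T^2$. It is attained asymptotically by Algorithm 1 followed by least squares weighted by the inverse empirical variances. The risk of this procedure does not depend on $\beta^\star$.*

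The proof is in Appendix D.

### 5.2 Two examples

Take $d=1$ and $K=2$, the covariates behind the lower bound of Fontaine et al. Both walls are the diagonal, every wall point is a swap, and
$$\mathcal C(\pi)=2\int e^t\pi(t,t)\,dt .$$

In contrast, if $d<K\le d(d+1)/2$ and the covariates are generic, every set is free and the factor $2/3$ applies on every wall. For instance, take three unit vectors at angles of $120^\circ$ in the plane. Solving (1) without $X_3$ shows that $W_3$ is given by $\sigma_3^2=\sigma_1^2+\sigma_1\sigma_2+\sigma_2^2$, and that $L^\star=\frac43(\sigma_1+\sigma_2)^2$ there. For an exchangeable prior,
$$\mathcal C(\pi)=\frac83\iint(\sigma_1+\sigma_2)^2\,\pi\big(\theta_1,\theta_2,\log(\sigma_1^2+\sigma_1\sigma_2+\sigma_2^2)\big)\,d\theta_1\,d\theta_2 .$$

## 6 Conclusion

On average over the variances, the leading cost of online A-optimal design is that of deciding which covariates to abandon. We have computed it exactly for Gaussian noise and bounded it for sub-Gaussian noise. The results are asymptotic, for fixed covariates and compactly supported priors, and the remainders in our proofs decay slowly. Sharp finite-time bounds for growing $K$ and $d$ remain to be found.

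## Appendix A. Geometric arguments

In all appendices, $\Theta$ is a compact box containing the unit neighborhood of the support of $\pi$. Positive constants $c,C$ may depend on the covariates, $\Theta$, $\pi$, $v$ and the noise laws, but not on $T$. Once a wall point is fixed, they may also depend on it. Matrix norms are Frobenius norms.

### A.1 Proof of Proposition 1

If $\delta_k\ge0$, any minimizer of the problem without $k$ satisfies (1), which gives the formulas for $M$ and $r_k$. Conversely, a minimizer with $q_k=0$ solves the problem without $k$, and then $r_k\ge0$ reads $\delta_k\ge0$.

The set of minimizers is $\{q\ge0:\operatorname{supp}q\subset A,\ M(q)=M\}$. It is a polytope, and its vertices have free supports. Off the walls, part 1 gives $A=J$, so every vertex has support $A$. Hence $A$ is free and the minimizer is unique.

For part 3, we have $L(p)=V\operatorname{Tr}(M+E)^{-1}$ and
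$$(M+E)^{-1}=M^{-1}-M^{-1}EM^{-1}+M^{-1}E(M+E)^{-1}EM^{-1}.$$
Finally, (1) gives $\operatorname{Tr}(M^{-2}E)=-V\sum_kp_kr_k/s_k$. ∎

### A.2 Proof of Proposition 2

The map $\Psi(z)_j=\log\big(z_j^-+X_j^\top M(z^+)^{-2}X_j\big)$ is locally Lipschitz on the open set where $M(z^+)\succ0$. By (1), $\theta=\Psi(q-r)$ for every minimizer $q$.

The vectors $z$ with two zero coordinates lie in finitely many subspaces of dimension $K-2$. Their image under $\Psi$ therefore projects to a null set of values of $\theta_{-k}$. Outside this set, every minimizer vanishes at no more than one index of $A$.

Since $\delta_k=0$, some vertex $q$ has $q_k=0$. Its support is then $A\setminus\{k\}$, which is free. If $A$ is free, $q$ is the only minimizer and we have an entry point.

Otherwise there is a unique relation $\alpha$ on $A$ with $\alpha_k=1$, and the minimizers form a segment $\{q+t\alpha:0\le t\le t_1\}$ with $0<t_1<\infty$. Its other endpoint vanishes at exactly one index $m\in A$, and $\alpha_m<0$. This is a swap point. ∎

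### A.3 Stability of optimal designs

Let $q,\tilde q$ be minimizers for $\theta,\tilde\theta\in\Theta$. Put $D=\tilde M-M$, $g=s-\tilde s$ and
$$y_k=X_k^\top(M^{-2}-\tilde M^{-2})X_k=g_k-r_k+\tilde r_k .$$

**Lemma 1.**

- (a) *We have $|y_k|\le C\|D\|$ and*
$$c\|D\|^2\le\sum_k(\tilde q_k-q_k)y_k\le\sum_k(\tilde q_k-q_k)g_k-\sum_k\tilde q_kr_k .$$
- (b) *For every $I$, $\ \|D\|\le C\big(\max_{j\in I}|y_j|+\operatorname{dist}(D,\operatorname{span}_{j\in I}H_j)\big)$.*
- (c) *For every free $I$, $\ \|\tilde q-q\|_1\le C\big(\|D\|+\sum_{k\notin I}|\tilde q_k-q_k|\big)$.*
- (d) *The maps $M$ and $\tau_k$ are Lipschitz on compact boxes.*
- (e) *We have $q_k\ge c\min(1,-\delta_k)$.*

*Proof.* The value $V=\operatorname{Tr}M^{-1}=\langle s,q\rangle$ is bounded above and away from zero on $\Theta$. Hence $cI_d\preceq M\preceq CI_d$, and $q_k$ is comparable to the corresponding proportion $p_k$.

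On this set of matrices, $\operatorname{Tr}M^{-1}$ is strongly convex and its gradient $-M^{-2}$ is Lipschitz. In particular,
$$c\|D\|^2\le\langle M^{-2}-\tilde M^{-2},D\rangle .$$
Together with (1), this gives (a). For (b), split $D$ into its projection on the span and a remainder $D'$. The right side is then at most $C\|D\|(\max_I|y_j|+\|D'\|)$. Part (c) is linear independence.

For (d) and a free set $I$, consider the parameters at which $r$ vanishes on $I$ and some minimizer is supported in $I$. These finitely many sets are closed by (1), and they cover the box. By (b), $M$ is Lipschitz on each, hence along every segment of the box. Applying this to the problem without $k$ handles $\tau_k$.

For (e), we may assume that $q_k$ is below a small constant, so that $M'=M-q_kH_k\succeq M/2$. Then $k$ is redundant. By (1), $M'$ is optimal for the problem without $k$ with variances
$$s_j'=r_j+X_j^\top M'^{-2}X_j=s_j+O(q_k).$$
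Thus $\tau_k(\theta'_{-k})=\log (X_k^\top M'^{-2}X_k)\le\theta_k+Cq_k$, and (d) gives $-\delta_k\le Cq_k$. ∎

## Appendix B. Proof of Theorem 1

We prove the bound with $L$ replaced by $\min(L,2L^\star)$, and we allow $\beta^\star$ to be random and independent of $\theta$. Both extensions are used in Appendix D.

For $\theta^0\in W_k$, let $\theta^x$ be obtained by adding $x$ to its $k$-th coordinate. We index quantities by $x$ and write $\rho(x)=T^2R_{\theta^x}(T)$. For $x\ge0$ we have $L^\star_x=L^\star_0$. The first term of (2) is at most $L^\star$, so it also bounds the truncated excess loss from below. Hence
$$T^2R_\pi(T)\ge\sum_k\int I_{k,T}\,d\theta_{-k},\qquad I_{k,T}=L_0^\star\int_0^\infty(1-e^{-x})\,\mathbb E_x[T_k]\,\pi(\theta^x)\,dx. \tag{4}$$

**Lemma 2.** *Let $\theta^0\in W_k$ be typical and $b=b(\theta^0)$. There is $c_1>0$ such that, for all small $u>0$,*
$$p_k\le c_1u^{b-2}\quad\Longrightarrow\quad L_{-u}(p)-L^\star_{-u}\ge c_1u^{b-1}.$$

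*Proof.* The matrix $\Omega_{-u}(p)$ is the information matrix at $\theta^0$ of weights with total mass $1+(e^u-1)p_k$. Therefore $L_{-u}(p)\ge L_0^\star(1-2up_k)$.

At a swap point, choose an optimal design $p'$ at $\theta^0$ with $p_k'\ge c$. At an entry point, choose one at $\theta^{-u/2}$. It has $p'_k\ge cu$ by Lemma 1(e). In both cases its loss is at most $L_0^\star$, and $p_k'\ge cu^{b-2}$.

At $\theta^{-u}$, the same information matrix is obtained with total mass at most $1-(1-e^{-u/2})p_k'$. Thus $L^\star_{-u}\le L_0^\star(1-up_k'/4)$. If $p_k\le p_k'/16$, the excess loss is at least $L_0^\star up_k'/8$. ∎

Take a sequence of horizons realizing the lower limit in Theorem 1, which we may assume finite. Along it, $\ell^{-3}\int\rho(x)\pi(\theta^x)\,dx$ tends to zero in $L^1(d\theta_{-k})$. Passing to a subsequence, it tends to zero almost everywhere, for every $k$.

Fix a typical $\theta^0\in W_k$ at which this convergence holds and $\pi(\theta^0)>0$. By continuity of $\pi$, there is $x_0>0$ such that eventually $\int_{-x_0}^{x_0}\rho\le\ell^3$.

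Fix $\gamma\in(0,1)$. Call $x\in[T^{-1/b},1/\ell]$ *good* if $\rho(x)+\rho(-\gamma x)\le\ell^3/x$. The other points of this interval have $dx/x$-measure at most $1+1/\gamma$.

For a good $x$, let $\mathcal E=\{T_k\le c_1T(\gamma x)^{b-2}\}$. By (2), $\mathbb E_xT_k\le C\ell^3/x^2$. Markov's inequality and Lemma 2 give
$$\mathbb P_x(\mathcal E^c)+\mathbb P_{-\gamma x}(\mathcal E)\le \frac{C_\gamma\,\ell^3}{Tx^b}.$$
By the Bretagnolle–Huber inequality and the divergence decomposition (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1), the left side is at least $\frac12\exp(-\kappa\,\mathbb E_xT_k)$. Here $\kappa$ is the Kullback–Leibler divergence for one response of $k$:
$$\kappa=\tfrac12\big(e^{(1+\gamma)x}-1-(1+\gamma)x\big)=(1+o(1))\frac{(1+\gamma)^2x^2}{4}.$$
Uniformly over good $x$, it follows that
$$\mathbb E_xT_k\ge\frac{4\log(Tx^b)-o(\ell)}{(1+\gamma)^2x^2}.$$

We insert this in (4) and use (3). The omitted values of $x$ have $dx/x$-measure $O(\log\ell)$, so
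$$\liminf\frac{I_{k,T}}{\ell^2}\ge\frac{2L_0^\star\,\pi(\theta^0)}{b\,(1+\gamma)^2}.$$
Letting $\gamma\to0$ and applying Fatou's lemma in (4) concludes the proof. ∎

## Appendix C. Analysis of Algorithm 1

Throughout, $T$ is large.

### C.1 Concentration of the variances

Let $\zeta_{k,n}=\hat\theta_{k,n}-\theta_k$, let $a=(1+\epsilon)^2$, and define
$$Z=1\vee\max_k\max_{n_0\le n\le T}\frac{n\zeta_{k,n}^2}{2v},\qquad\mathcal G=\{Z\le4\ell\}.$$
The variable $Z$ is a function of the standardized noise alone. It does not depend on $\theta$.

**Lemma 3.** *We have $\mathbb P(\mathcal G^c)\le T^{-3}$, $\ \mathbb P(Z>2\log\ell)\to0$, and $\ \mathbb E[Z^{3/2}e^{Z/a}\mathbf 1_{\mathcal G}]=o(\ell^2)$.*

*Proof.* Let $1\le z\le4\ell$, and cover $[n_0,T]$ by $O(\ell/\epsilon)$ blocks $[n',(1+\epsilon/2)n']$. On these blocks $\sqrt{z/n}\le2\ell^{-1/4}=o(\epsilon)$. Dropping the index $k$,
$$e^{\zeta_n}-1=\frac1n\sum_{i\le n}(\eta_i^2-1)-\Big(\frac1n\sum_{i\le n}\eta_i\Big)^2 .$$
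If $n\zeta_n^2>2vz$ for some $n$ in a block, then for this $n$
$$\Big|\sum_{i\le n}\eta_i\Big|>C'\sqrt{zn'}\qquad\text{or}\qquad\Big|\sum_{i\le n}(\eta_i^2-1)\Big|\ge(1-C\ell^{-1/4})\sqrt{2vzn'}.$$

We bound both events by Doob's inequality for exponentials of the sums. For a large constant $C'$, the first has probability at most $2e^{-z}$. For the second, use $\log\mathbb Ee^{\lambda(\eta^2-1)}\le v\lambda^2/2+C|\lambda|^3$ with $|\lambda|$ of order $\sqrt{z/n'}$. Its probability is at most
$$2\exp\Big(-z\,\frac{1-C\ell^{-1/4}}{1+\epsilon/2}\Big).$$
A union bound gives $\mathbb P(Z>z)\le C\ell\epsilon^{-1}e^{-z/(1+\epsilon)}$, which implies the first two claims. Since $1/(1+\epsilon)-1/a\ge\epsilon/4$, integrating this tail bounds the last expectation by $C\ell\epsilon^{-4}$. ∎

### C.2 Decomposition of the regret

Write $\mathcal R=T(L(p_T)-L^\star)$. In Sections C.2 to C.4 we work on $\mathcal G$, with $\theta$ in the support of $\pi$. We use the notation of Lemma 1 for the pair $(\theta,\tilde\theta_t)$, and write $P$ for the final value of $P_t$.

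All estimates and all $\tilde\theta_t$ lie within $C\ell^{-1/4}$ of $\theta$. By Lemma 1(d), the minimizers for $\theta$ and $\tilde\theta_t$ are supported in $\hat A$. By Lemma 1(e), $\tilde p_{t,j}\ge c\ell^{-1/5}$ for $j\in\hat J$, so $P_j\ge n_1$. Thus step 4, run without the budget cap, ends with counts $n_0+\lfloor P_k\rfloor$. Their sum lies in $[T-K,T]$. The cap therefore has no effect, and $T_k=P_k+O(n_0)$.

If $a\log(T/n^{\hat b/2})\ge Z$, then $w(n)\ge|\zeta_{k,n}|$. Otherwise $n^{-1/2}\le(e^{Z/a}/T)^{1/\hat b}$. Put
$$\xi_b=C_0\sqrt Z\,\big(e^{Z/a}/T\big)^{1/b},\qquad \xi=\xi_{\hat b},$$
with $C_0\ge1$ a large enough constant. In every round,
$$g_{t,k}\ge-\xi,\qquad |g_{t,k}|\le C\sqrt{\ell/N_{t,k}},\qquad N_{t,k}\ge P_{t,k}. \tag{5}$$

Let $B_t(x)=\sum_k\tilde p_{t,k}\,g_{t,k}\mathbf 1\{g_{t,k}>x\}$. We have $\sum_{u\le t}\tilde p_{u,k}/\sqrt{P_{u,k}}\le2\sqrt{P_{t,k}}$, and $g_{t,k}>x$ forces $P_{t,k}\le C\ell/x^2$. Hence
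$$\sum_{t,k}\tilde p_{t,k}|g_{t,k}|\le C\sqrt{\ell T},\qquad\sum_tB_t(x)\le C\ell/x. \tag{6}$$

Since $|\tilde V_t-V|\le C\|D_t\|$, we also have
$$\|V\Omega(\tilde p_t)-M\|\le C\Big(\|D_t\|+\sum_k\tilde p_{t,k}|g_{t,k}|\Big)=o(1).$$
Averaging over $t$ shows that $E=V\Omega(p_T)-M$ is $o(1)$, so the last term of (2) is at most $C\|E\|^2$. With (6), this gives
$$\mathcal R\le\mathrm{Lin}+C\,\mathrm{Quad}+C\ell^{3/2}, \tag{7}$$
where
$$\mathrm{Lin}=L^\star\sum_kP_k\frac{r_k}{s_k},\qquad\mathrm{Quad}=\frac1T\Big(\sum_t\|D_t\|\Big)^2 .$$

### C.3 A bound valid everywhere

Define the margin $\mu(\theta)=\min(1,\min_k|\delta_k|)$.

**Lemma 4.** *We have $\mathcal R\le C(\ell/\xi+T\xi^{\hat b-1}+\ell^{3/2})$. Moreover, there is $C_1\ge1$ such that $\mu\ge C_1\xi$ implies $\mathcal R\le C(\ell/\mu+\ell^{3/2})$.*

*Proof.* Let $G_t=\|D_t\|^2+\sum_k\tilde q_{t,k}r_k$. By the Cauchy–Schwarz inequality, any set of rounds contributes at most $C\sum G_t$ to Lin and Quad, the sum running over that set. For $x\ge\xi$, Lemma 1(a) and (5) give
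$$G_t\le C\big(B_t(x)+x\|\tilde q_t-q\|_1\big). \tag{8}$$

Taking $x=\xi$ yields $G_t\le C(B_t(\xi)+\xi)$. If $\hat b=3$, Lemma 1(c) with $I=\hat A$ gives $\|\tilde q_t-q\|_1\le C\sqrt{G_t}$, and then $G_t\le C(B_t(\xi)+\xi^2)$. The first claim follows from (6) and (7).

For the second claim, $\theta$ is off the walls. Its contact set $A$ is free, $q_j\ge c\mu$ on $A$, and $r_k\ge c\mu$ off $A$. Thus $u_t=\sum_{k\notin A}\tilde q_{t,k}$ is at most $CG_t/\mu$, and
$$\|\tilde q_t-q\|_1\le C\big(\sqrt{G_t}+G_t/\mu\big).$$
Take $x=\nu\mu$ in (8), where $\nu=1/C_1$ is a small constant, and write $B_t=B_t(\nu\mu)$. We obtain $G_t\le C_2(B_t+\nu^2\mu^2)$, with $C_2$ independent of $\nu$.

Call a round *quiet* if $G_t\le2C_2\nu^2\mu^2$. The other rounds have $G_t\le2C_2B_t$, so they contribute $O(\ell/\mu)$. In a quiet round, $\|D_t\|$ and $\|\tilde q_t-q\|_1$ are at most $C\nu\mu$. For $\nu$ small enough this has two consequences.

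- If $k\notin A$ and $\tilde q_{t,k}>0$, then $\tilde r_{t,k}=0$ and $g_{t,k}=r_k+y_{t,k}\ge r_k/2>\nu\mu$. Hence $\sum_k\tilde q_{t,k}r_k\le CB_t$ and $u_t^2\le C\mu u_t\le CB_t$.
- If $j\in A$, then $\tilde q_{t,j}\ge q_j/2$. Hence $y_{t,j}=g_{t,j}$, and $N_{t,j}\ge c\mu i$ in the $i$-th quiet round.

The first consequence gives $\mathrm{Lin}\le C\ell/\mu$. By both of them and Lemma 1(b) with $I=A$, the $i$-th quiet round has
$$\|D_t\|\le C\big(\sqrt{B_t}+\sqrt{\ell/(\mu i)}\big).$$
Summing gives $\mathrm{Quad}\le C\ell/\mu$. ∎

### C.4 The sharp bound near a typical point

For $\delta_k>0$, let $b_k(\theta)$ be the value of $b$ at the point of $W_k$ with the same $\theta_{-k}$. Lowering $\theta_k$ to $\tau_k$ leaves $M$ unchanged, so $b_k=3$ if and only if $A(\theta)\cup\{k\}$ is free. Define
$$\Phi(\theta)=2vL^\star(\theta)\sum_{k:\,0<\delta_k\le1}\frac{\log_+(T\delta_k^{b_k})}{\delta_k}.$$
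By (3) and the uniform continuity of $\pi$,
$$\int\Phi\,\pi=\Big(\frac v2\,\mathcal C(\pi)+o(1)\Big)\ell^2. \tag{9}$$

**Lemma 5.** *Fix a typical $\theta^0\in W_k$ and let $b=b(\theta^0)$. Suppose that $\|\theta-\theta^0\|\le1/\ell$ and $Z\le2\log\ell$. For large $T$ we have $\hat b=b$. If also $\mu\ge\ell^3T^{-1/b}$, then*
$$\mathcal R\le\Phi(\theta)+o(\ell/\mu),$$
*uniformly over such $\theta$ and noise realizations.*

*Proof.* Write $A^0=A(\theta^0)$ and $J^0=J(\theta^0)$. By Lemma 1(d), eventually $\hat A=A^0$ and $\hat J=J^0$, so $\hat b=b$. For $j\in J^0$ we have $r_j=\tilde r_{t,j}=0$, and pre-sampling gives
$$|y_{t,j}|=|g_{t,j}|\le\omega:=C\ell^{3/4}/\sqrt T .$$
We also have $\xi\le\ell^2T^{-1/b}$ and $\mu\le C/\ell$. Hence $\omega+\xi=o(\mu)$ and $\ell^{3/2}=o(\ell/\mu)$.

Near a swap point, a minimizer with free support uses all of $J^0$ and at most one of $k,m$. By Lemma 1(c) and (d), it is close to a vertex for $\theta^0$. It therefore uses exactly one of $k,m$, with weight at least $c$. Exchanging their names and rescaling $\alpha$ if necessary, we assume that the minimizer for $\theta$ uses $m$, so that $\delta_k>0$.

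At both kinds of point, $\delta_k>0$ implies $A(\theta)\cup\{k\}=A^0$, and thus $b_k=b$.

*The linear term.* If $\delta_k<0$, which occurs only at an entry, then $\mathrm{Lin}=0$. Otherwise let $\delta=\delta_k$, so that $\mathrm{Lin}\le L^\star\delta P_k$. We claim that
$$y_{t,k}\ge-C(\omega+\xi).$$
At a swap, this follows from $\sum_j\alpha_jy_{t,j}=0$, $\alpha_m<0$ and $y_{t,m}=g_{t,m}+\tilde r_{t,m}\ge-\xi$. At an entry, Lemma 1(a) and (c) give $c\|D_t\|^2\le C\omega\|D_t\|+\tilde q_{t,k}y_{t,k}$. So $y_{t,k}<0$ implies $|y_{t,k}|\le C\|D_t\|\le C\omega$.

In a round with $\tilde q_{t,k}>0$ we have $y_{t,k}=g_{t,k}-r_k$. Hence $g_{t,k}\ge(1-o(1))r_k$, and
$$\theta_k-\tilde\theta_{t,k}\ge g_{t,k}/s_k\ge(1-o(1))\delta .$$
With $n=N_{t,k}$, this implies
$$(1-o(1))\,\delta\le\sqrt{\frac{2v}{n}}\Big((1+\epsilon)\sqrt{\log_+(T/n^{b/2})}+\sqrt Z\Big).$$
Either $n<\delta^{-2}$ or $T/n^{b/2}\le T\delta^b$. Applying this at the last such round and using (5), we get
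$$P_k\le\frac{2v\log(T\delta^b)+o(\ell)}{\delta^2}.$$
Thus $\mathrm{Lin}\le\Phi+o(\ell/\mu)$. By (7), it remains to show that $\mathrm{Quad}=o(\ell/\mu)$.

*The quadratic term at a swap.* Let $i\in\{k,m\}$ be the index used by $\tilde p_t$. The matrices indexed by $J^0\cup\{i\}$ span all those indexed by $A^0$, so Lemma 1(b) gives $\|D_t\|\le C(\omega+|y_{t,i}|)$. If $i=m$, then $y_{t,i}=g_{t,i}$. If $i=k$, then $y_{t,i}=g_{t,i}-r_k$ with $0\le r_k\le2g_{t,i}$. In both cases $|y_{t,i}|\le|g_{t,i}|$. Since $\tilde p_{t,i}\ge c$, (6) yields
$$\mathrm{Quad}\le C(T\omega^2+\ell)\le C\ell^{3/2}.$$

*The quadratic term at an entry with $\delta_k>0$.* Lemma 1(b) with $I=J^0$ gives $\|D_t\|\le C(\omega+\tilde q_{t,k})$. Since $T\mu^3\ge\ell^9$,
$$\mathrm{Quad}\le C\Big(\ell^{3/2}+\frac{\ell^2}{T\mu^4}\Big)=o(\ell/\mu).$$

*The quadratic term at an entry with $\delta_k<0$.* Lemma 1(a) and (c) give
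$$c\|D_t\|^2\le C\omega\|D_t\|+(\tilde q_{t,k}-q_k)g_{t,k},\qquad |\tilde q_{t,k}-q_k|\le C\|D_t\| .$$
Therefore $\|D_t\|\le C(\omega+|g_{t,k}|)$. If $\tilde q_{t,k}<q_k$, the same inequalities and (5) give $q_k-\tilde q_{t,k}\le C(\omega+\xi)=o(\mu)$. As $q_k\ge c\mu$, it follows that $N_{t,k}\ge c\mu t$ in every round.

The width $w(n)$ vanishes for $n\ge T^{2/3}$, so
$$\sum_t|g_{t,k}|\le C\sqrt{ZT/\mu}+C\sqrt\ell\,T^{1/3}/\mu .$$
Consequently
$$\mathrm{Quad}\le C\Big(\ell^{3/2}+\frac Z\mu+\frac{\ell}{T^{1/3}\mu^2}\Big)=o(\ell/\mu).\qquad∎$$

### C.5 Proof of Theorem 2

We have $T^2R_\pi(T)=\mathbb E\int\mathcal R\,\pi$, where the expectation is over the standardized noise. Each wall is a graph, so $\pi(\mu\le x)\le Cx$ for all $x>0$. We remove four contributions in turn, each of size $o(\ell^2)$.

1. *The event $\mathcal G^c$.* Every covariate is sampled, so $\mathcal R\le CT^2$. Lemma 3 applies.
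2. *The region $\mu<C_1\xi$.* Neither $\xi_2$ nor $\xi_3$ depends on $\theta$. By Lemma 4, the integral over this region is at most
$$C\ell^{3/2}+C\sum_{b=2,3}\xi_b\big(\ell/\xi_b+T\xi_b^{b-1}\big)\le C\big(\ell^{3/2}+Z^{3/2}e^{Z/a}\big),$$
and Lemma 3 applies again. Outside this region, $\mu\ge T^{-1/\hat b}\ge T^{-1/2}$ and $\mathcal R\le C(\ell/\mu+\ell^{3/2})$.
3. *The event $Z>2\log\ell$.* It now contributes at most $C\ell^2\,\mathbb P(Z>2\log\ell)$.
4. *The region $\mu>1/\ell$.* It contributes $O(\ell^{3/2})$.

Every remaining $\theta$ is obtained from a point $\theta^0$ of some wall $W_k$ by adding $x$ to its $k$-th coordinate, where $|x|=\mu(\theta)\in[T^{-1/\hat b},1/\ell]$. On each such line, the expected integral of $(\mathcal R-\Phi)_+\,\pi$ over the remaining $x$ is at most $C\ell^2$, uniformly in $\theta^0$.

If $\theta^0$ is typical, this expected integral is $o(\ell^2)$. Indeed $\hat b=b$, the range $|x|\le\ell^3T^{-1/b}$ contributes $O(\ell\log\ell)$, and Lemma 5 covers the rest. Proposition 2 and dominated convergence in $\theta_{-k}$ give
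$$T^2R_\pi(T)\le\int\Phi\,\pi+o(\ell^2).$$
We conclude with (9). ∎

## Appendix D. Proof of Theorem 3

*Lower bound.* Under any policy, the law of $\beta^\star$ given $\theta$ and the data is Gaussian with covariance $(I_d+T\Omega(p_T))^{-1}$. The map $x\mapsto x/(1+x)$ is increasing and subadditive. Applied to the inverse eigenvalues of $T\Omega(p_T)$, this shows that the trace of the covariance is at least
$$\frac{\min(L(p_T),2L^\star)}{T}-\frac{4(L^\star)^2}{T^2}.$$
The truncated form of Theorem 1, proved in Appendix B, gives the claim.

*Upper bound.* We use a classical independence argument (Robbins, 1959). For fixed $(n_k)$, the event $\{T_k=n_k\text{ for all }k\}$ depends only on the empirical variances of the first $i\le n_k$ responses of each $k$. For Gaussian noise, these are independent of the means of the first $n_k$ responses. Given the final counts and empirical variances, the sample means $\bar Y_k$ are thus independent, with laws $\mathcal N(X_k^\top\beta^\star,s_k/T_k)$.

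Write $p=p_T$ and $h_k=(p_k/s_k)\Omega(p)^{-1}X_k$. Define $\hat h_k$ in the same way from the empirical variances, so that $\hat\beta=\sum_k\hat h_k\bar Y_k$. Since $\sum_k\hat h_kX_k^\top=\sum_kh_kX_k^\top=I_d$, the conditional risk equals
$$\frac1T\sum_k\frac{s_k}{p_k}\|\hat h_k\|^2=\frac{L(p)}T+\frac1T\sum_k\frac{s_k}{p_k}\|\hat h_k-h_k\|^2 .$$
Its law does not depend on $\beta^\star$.

On $\mathcal G$ we have $\Omega(p)\succeq cI_d$. With $\zeta_k=\zeta_{k,T_k}$, this gives
$$\|\hat h_k-h_k\|\le Cp_k\Big(|\zeta_k|+\sum_jp_j|\zeta_j|\Big).$$
The last term of the conditional risk is then at most $CT^{-1}\sum_kp_k\zeta_k^2\le C\ell/T^2$.

On $\mathcal G^c$ we use the fact that a weighted least-squares solution is a convex combination of the solutions of its invertible $d\times d$ subsystems (Ben-Tal and Teboulle, 1990). Hence $\|\hat h_k\|\le C$ for all positive weights, and this event contributes $O(T^{-3})$.

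Altogether $\bar R_\pi(T)\le R_\pi(T)+O(\ell/T^2)$, and Theorem 2 with $v=2$ completes the proof. ∎
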